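# Multiresolution Factorizations of Arbitrary Graphs and Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution Matrix Factorization (MMF) approximates a symmetric matrix by a sequence of sparse rotations and a matrix that is diagonal outside a small core. It has not been known which matrices have accurate factorizations with few rotations. This paper shows that all matrices with sparse rows, all nonnegative matrices, and the Laplacians of all connected graphs with polynomially bounded weights do. For any fixed accuracy in operator norm, $n^{2+o(1)}/d$ Givens rotations leave a core of size $d$, and $n^{4/3+o(1)}$ rotations leave no core at all. For Laplacians the error is multiplicative. Both exponents are optimal among constructions that use the matrix as a black box. When the spectrum has no thinly populated regions, $n^{1+o(1)}$ rotations suffice, and the same holds for random regular graphs.

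## 1. Introduction

Much of large scale learning depends on replacing a symmetric matrix $A\in\mathbb R^{n\times n}$ by something cheaper, usually a matrix of low rank. For graphs this often cannot work. The adjacency matrix of a $\Delta$-regular graph has $\operatorname{tr}A^2=\Delta n$, so at least $n/2\Delta$ of its eigenvalues have magnitude at least $\sqrt{\Delta/2}$. Storing their eigenvectors takes order $n^2$ numbers.

Kondor et al. (2014) proposed approximations of the form
$$A\approx U_1^\top\cdots U_T^\top\,H\,U_T\cdots U_1,\tag{1}$$
where each $U_\ell$ is a sparse rotation and $H$ is diagonal outside a $d\times d$ core. Such a factorization compresses $A$, and also supplies an orthonormal basis adapted to $A$ with a fast transform. They left open which naturally occurring matrices have this structure. Since $n^2/2$ rotations diagonalize anything, the question is when $T$ can be much smaller than $n^2$.

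One might expect this to require a hierarchy of clusters or some low dimensional geometry. We show that it requires neither. Let
$$T_n(d)=\min\{n^2/d,\ n^{4/3}\},\qquad T_n(0)=n^{4/3}.$$
Up to factors of $\mathrm{poly}(1/\epsilon)\,n^{o(1)}$, we prove that

1. $T_n(d)$ Givens rotations give error $\epsilon\|A\|$ in operator norm whenever $A$ is entrywise nonnegative or has a bounded number of nonzeros in each row;
2. The same number of rotations approximates the quadratic form of a graph Laplacian within a factor of $1\pm\epsilon$, so that all scales are resolved to the same relative accuracy;
3. The trade-off $T_n(d)$ cannot be improved by any construction that treats $A$ as a black box;
4. For matrices with a well populated spectrum, and for random regular graphs, $n$ rotations suffice even with no core.

Section 3 sets up a calculus for counting rotations and Section 4 describes the construction. Section 5 states the main theorems, and Section 6 treats the almost linear case. All proofs are collected in the supplement (Section 8).

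### 1.1. Related work

MMF generalizes Treelets (Lee et al., 2008), and has been applied to kernel approximation (Ding et al., 2017) and preconditioning (Mudrakarta & Kondor, 2017). The problem closest to ours is that of Le Magoarou et al. (2018), who seek fast graph Fourier transforms made of Givens rotations and give experimental evidence for several families of graphs. Frerix & Bruna (2019) show that generic orthogonal matrices need order $n^2/\log n$ rotations, so some hypothesis on $A$ is to be expected. We know of no earlier subquadratic bound on the number of rotations needed to approximately diagonalize an arbitrary sparse graph in operator norm.

Other constructions meet some of these requirements. Spectral graph wavelets (Hammond et al., 2011) are fast but redundant. Diffusion wavelets (Coifman & Maggioni, 2006) are orthonormal, but their speed depends on the graph. Burchard (2026) obtains a fast orthogonal transform from a spanning tree. Block Krylov methods (Eberly et al., 2007) and Laplacian solvers (Peng & Spielman, 2014) give compact factorizations with non-orthogonal factors.

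Several of our tools are borrowed. The calculus of Section 3 adapts singular value transformation (Gilyén et al., 2019; Lloyd et al., 2021), reusing coordinates in the manner of Ben-Or & Cleve (1992). Column selection combines maximal volume (Goreinov & Tyrtyshnikov, 2001), the barrier approach to restricted invertibility (Spielman & Srivastava, 2012; Ravichandran, 2020), and a choice of signs due to O'Dorney (2014). The gradual compression in Section 4.2 is modeled on variable time amplitude amplification (Ambainis, 2012). The resolvent chain for Laplacians follows Peng & Spielman (2014) and Cheng et al. (2015). The lower bound uses a union bound over advice, as in Aaronson & Kuperberg (2007), together with a volume expansion argument that we believe is new.

## 2. Notation

We write $\|X\|$ for the operator norm, $|X|$ for the entrywise absolute value, $X^+$ for the pseudoinverse, and $[X,Y]=XY-YX$. The singular values $\sigma_1\ge\sigma_2\ge\dots$ of $X$ are the square roots of the eigenvalues of $X^\top X$, and $\sigma_{\min}$ is the least of them. Replacing the nonzero singular values by $1$ gives the partial isometry $\operatorname{pol}(X)$. An isometry is a matrix with $V^\top V=I$. The columns of $X$ indexed by $S$ form $X_S$. The relation $X\approx_\epsilon Y$ means $e^{-\epsilon}Y\preceq X\preceq e^\epsilon Y$.

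The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may also depend on parameters declared to be fixed. We assume that $n$ is large and that $n^{-1/100}\le\epsilon<1$. For smaller $\epsilon$ our theorems follow from exact diagonalization.

## 3. Multiresolution Factorizability

**Definition 1** *A **$(T,d)$-MMF** is a matrix $U^\top HU$, where $U$ is a product of at most $T$ Givens rotations of $\mathbb R^n$, and $H$ is symmetric and diagonal outside a principal block of size at most $d$.*

In the terminology of Kondor et al. (2014), this is a second order Jacobi MMF whose active set shrinks only at the last step. Our construction has levels of decreasing dimension, but each level uses all $n$ coordinates as workspace. No coordinates are added.

### 3.1. The cost of a matrix

The construction passes through matrices that are not orthogonal. We measure them by the rotations that they generate.

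**Definition 2** *A **placement** of $X$ is an $n\times n$ matrix $Y-Y^\top$, where $Y$ vanishes outside one block whose row and column index sets are disjoint, and that block is a submatrix of $X$, with rows and columns possibly reordered and negated.*

**Definition 3** *A matrix $O\in\mathrm{SO}(n)$ has **length** $\lesssim s$ if, for every fixed $p$, it is within $n^{-p}$ of a product of $O_p(sn^{1/p})$ Givens rotations. A matrix $X$ with $O(n)$ rows and columns and $\|X\|=O(1)$ has **cost** $\lesssim s$ if $e^{tK}$ has length $\lesssim s$, uniformly over its placements $K$ and $|t|\le1$.*

These are statements about families of matrices, with constants uniform over the family. We always have $s\ge n$, and all parameters are polynomially bounded. The symbol $\lesssim$ absorbs factors of $n^{o(1)}$, so the rules below can be nested to any constant depth. We never nest them further.

For $\tau\le1$, we say that a smooth function $f$ has *scale $\tau$* if $|f^{(j)}(x)|=O_j((|x|+\tau)^{-j})$ for all $j\ge0$.

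**Proposition 1** *The following rules hold for matrices of norm $O(1)$.*

*(a) A matrix with at most one nonzero in each row has cost $\lesssim n$.*

*(b) If $X_1,\dots,X_N$ have cost $\lesssim s$ and $\sum|a_i|\le a$, where $a\geq1$, then $\sum a_iX_i$ has cost $\lesssim aNs$.*

*(c) Cost $\lesssim s$ is preserved by transposing, taking submatrices, padding with zeros, and multiplying two matrices. If $X,Y\in\mathbb R^{n\times n}$ are symmetric of cost $\lesssim s$, then $e^{t[X,Y]}$ has length $\lesssim s$ for $|t|\le1$.*

*(d) Let $X$ have cost $\lesssim s$ and at most $m\le n$ rows and columns, and let $f$ have scale $\tau$. Then each of the following has cost $\lesssim s\tau^{-\omega}$:*

- *$f(X)$, if $X$ is symmetric;*
- *$f(\sqrt{XX^\top})$, if $f$ is even;*
- *$\operatorname{pol}(X)$ and $\tau X^+$, if the nonzero singular values of $X$ are at least $\tau$.*

*Here $\omega=1$ if $m\le n/8$, and otherwise $\omega\geq1$ is an absolute constant.*

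### 3.2. Matrices of low cost

Let $\mathcal D$ be the class of symmetric matrices $M$ for which some positive vector $v$ satisfies $M_{i,i}v_i\ge\sum_{j\ne i}|M_{i,j}|v_j$ for all $i$. It contains the combinatorial and normalized Laplacians of all weighted graphs.

**Proposition 2** *(a) If $M\in\mathcal D$ and $\|M\|\le2$, then some $\tilde M\approx_\epsilon M$ has cost $\lesssim n\epsilon^{-4}$.*

*(b) If $A$ is symmetric and $\||A|\|\le1$, then some symmetric $B$ with $\|B\|\le1$ and $\|A-B\|\le\epsilon$ has cost $\lesssim n\epsilon^{-4}$.*

*Both statements hold for all $\epsilon\ge 1/n$.*

## 4. Constructing MMFs

We cut the spectrum into bands of width at most $\epsilon$ and look for an orthonormal basis of each band. The vectors of these bases play the role of wavelets. Filtering a signal into a band is easy. The difficulty is to parametrize the band with exactly as many coordinates as it has dimensions.

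### 4.1. Selecting wavelets

Wavelets are obtained by selecting columns of a filter and orthonormalizing them. By Proposition 1(d), the price of doing so is set by the smallest singular value of the selection.

**Proposition 3** *(a) Let $X$ have at most $w$ columns, with $\sigma_a(X)\ge1$, and let $1/w\le\delta\le1$. Then $X$ has a column submatrix $N$ with at least $a-21\delta w$ columns such that $\sigma_{\min}(N)\ge\delta$ and, for every $\tau>0$, at most $3\tau w$ singular values of $N$ are $\le\tau$.*

*(b) Let $V$ be an $n\times a$ isometry, let $E$ consist of the first $a$ columns of $I_n$, and let $1/n\le\delta\le1$. After negating some columns of $V$, there is a set $S$ omitting at most $21\delta n$ indices for which $\sigma_{\min}(E_S+V_S)\ge\delta$.*

### 4.2. The multilevel recursion

Part (a) suggests that missing only $d$ dimensions of a band should cost a factor of $n/d$. However, a filter sharp enough to miss only $d$ eigenvalues costs another factor of $n/d$. The purpose of using many levels is to make these two costs add rather than multiply.

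At each level we keep the wavelets found so far, and a frame $\Phi$ of scaling functions covering the rest of the band. We filter $\Phi$, select new wavelets from it, and then shrink it. The filter is always computed from the original matrix, so it does not inherit the cost of earlier levels. The bound on the number of small singular values in Proposition 3 lets us shrink $\Phi$ gradually, at almost no extra cost.

**Proposition 4** *Let $B\in\mathbb R^{m\times m}$ be symmetric, with $\|B\|\le1$ and cost $\lesssim s$. Let $\sqrt n\le d\le m\le n$, let $k=\lceil4/\epsilon\rceil+2$, and fix an integer $J\geq 1$. There are thresholds $\mu_0<\dots<\mu_k$, with gaps in $[\epsilon/4,\epsilon]$, such that the spectral projections $P_i$ of $B$ for the bands $(\mu_{i-1},\mu_i)$ sum to $I$. Moreover, there are isometries $V_i=P_iV_i$ and a partial isometry $Y$ with at most $d$ columns such that*
$$\sum_{i=1}^kV_iV_i^\top+YY^\top=I.\tag{2}$$
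*The matrices $V_i$ and $Y$ have cost $\lesssim s\,\epsilon^{-C}(m/d)^\omega n^{C/J}$.*

### 4.3. From wavelets to rotations

A matrix of low cost is not yet a product of rotations. The conversion is possible if some room is left over, and we will find that room inside one large band.

**Proposition 5** *Let $V=[V_1,\dots,V_k]$ be an isometry of cost $\lesssim s$ with $n$ rows and at most $(1-\kappa)n$ columns, where $\kappa\ge n^{-1/2}$. Then some $O\in\mathrm{SO}(n)$ of length $\lesssim s(k/\kappa)^C$ maps the range of each $V_i$ onto a coordinate subspace.*

### 4.4. Computational details

Our results bound the size of the factorization, and hence the time to apply it. They do not bound the time to find it, and they say nothing about the greedy algorithms used in practice. The constants $C$ are large and we have not tried to optimize them. The wavelets are localized in frequency, but we make no claim that they have small supports.

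## 5. Theoretical analysis

Combining the preceding propositions gives a factorization of every symmetric matrix of low cost.

**Theorem 1** *Let $B\in\mathbb R^{n\times n}$ be symmetric, with $\|B\|\le1$ and cost $\lesssim s$. Fix $\gamma>0$ and let $0\le d\le n$. There is an $O\in\mathrm{SO}(n)$ of length*
$$\lesssim\epsilon^{-C}n^\gamma\min\{sn/d,\ (sn)^{2/3}\}$$
*and a symmetric $H$, diagonal outside a block of size at most $d$, such that for every nondecreasing function $f$,*
$$f(B-2\epsilon I)\preceq f(O^\top HO)\preceq f(B+2\epsilon I).\tag{3}$$

Together with Proposition 2, this gives our main existence result.

**Theorem 2** *For every symmetric $A\in\mathbb R^{n\times n}$ and every $d$, there is a $(T,d)$-MMF with*
$$\|A-U^\top HU\|\le\epsilon\,\||A|\|,\qquad T\le\epsilon^{-C}n^{o(1)}\,T_n(d).$$

For nonnegative matrices, such as adjacency matrices, heat kernels and Gaussian kernel matrices in any dimension, $\||A|\|=\|A\|$. For matrices with at most $\Delta$ nonzeros in each row, $\||A|\|\le\sqrt\Delta\,\|A\|$.

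An additive error does not distinguish between the small eigenvalues of a Laplacian, which describe the coarse scales of the graph. To resolve them, we apply Theorem 1 to an approximation of the logarithm of the Laplacian and take $f$ to be an exponential.

**Theorem 3** *Fix $c>0$. Let $M\in\mathcal D$ have a kernel of dimension at most one, and nonzero eigenvalues within a factor $n^c$ of each other. For every $d$ there is a $(T,d)$-MMF with*
$$U^\top HU\approx_\epsilon M,\qquad T\le\epsilon^{-C}n^{o(1)}\,T_n(d).$$

This covers both Laplacians of every connected graph with weights in $[1,n^{O(1)}]$, however dense. For $d=0$, the matrix $U$ is an exactly orthogonal approximate graph Fourier transform with $\epsilon^{-C}n^{4/3+o(1)}$ rotations.

The exponent $4/3$ comes from balancing $n^2/d$ against the $d^2$ rotations that diagonalize the core. It is nevertheless intrinsic, in the following sense.

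**Definition 4** *In the **black box model**, $U$ is a product of Givens rotations, of price $1$ each, and gates $e^{tK}$, of price $n$ each, where $K$ is a placement of $A$ and $|t|\le1$. The choice of all the factors may depend on $A$ arbitrarily.*

In this model every contraction has cost $\lesssim n$. The proof of Theorem 1 applies unchanged, and gives total price $\epsilon^{-C}n^{o(1)}T_n(d)$.

**Theorem 4** *For even $n$ and $d\le n/\log n$, there is an orthogonal projection $A$ for which every black box factorization with core size $d$ and $\|A-U^\top HU\|\le1/4$ has price $\Omega(T_n(d)/\sqrt{\log n})$.*

This is not a lower bound for sparse matrices. It shows that any improvement for them must use more about sparsity than the low cost it implies.

## 6. Examples

The hard matrices of Theorem 4 have a large spectral gap. When every part of the spectrum is well populated, the core can instead be absorbed into the wavelets already found.

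**Theorem 5** *Let $A$ be symmetric with $\||A|\|\le1$. Suppose that every interval of length $\epsilon$ between its extreme eigenvalues contains at least $\beta n$ eigenvalues. Then $A$ is within $C\epsilon$ in operator norm of a $(T,0)$-MMF with $T\le(\beta\epsilon)^{-C}n^{1+o(1)}$.*

In particular, graphs with no cluster structure at all can have almost linear factorizations.

**Corollary 1** *Fix $\Delta\ge3$ and $\epsilon>0$. With probability $1-o(1)$, the adjacency matrix of a random $\Delta$-regular graph is within $\epsilon$ in operator norm of an $(n^{1+o(1)},0)$-MMF.*

## 7. Conclusions

Approximate multiresolution factorizability turns out to be a property of sparse matrices, nonnegative matrices and graph Laplacians in general. The trade-off between the number of rotations and the size of the core is $T_n(d)$, and this is sharp in the black box model.

Three questions remain. We do not know whether $n^{1+o(1)}$ rotations suffice for every sparse matrix. We do not know whether the wavelets can also be made spatially local. Finally, it would be valuable to find factorizations of this quality in time comparable to their size.

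## 8. Supplement

We use two product formulas for skew-symmetric matrices. Both hold for every fixed $p$, with constants independent of the dimension.

**PF1** (Wiebe et al., 2010, Theorems 1 and 3). Let $\Lambda\ge1$, and suppose $\sum_{i\le N}\|K_i^{(j)}(t)\|=O_j(\Lambda^{j+1})$ on $[0,1]$ for all $j\ge0$. Then the solution of $\dot O=\sum_iK_i(t)\,O$, $O(0)=I$, is at time $1$ within $\eta$ of a product of $O_p(N\Lambda(\Lambda/\eta)^{1/p})$ factors $e^{hK_i(t)}$ with $|h|\le1/\Lambda$.

**PF2** (Childs & Wiebe, 2013, Theorem 2 and Lemma 9). If $\|K\|,\|K'\|=O(1)$, then $e^{h^2[K,K']}$ is within $O_p(h^p)$ of a product of $O_p(1)$ factors $e^{ahK}$ and $e^{ahK'}$ with $a=O_p(1)$.

Taking $h$ to be an arbitrarily small negative power of $n$ and repeating PF2 $h^{-2}$ times shows the following. If $e^{tK}$ and $e^{tK'}$ have length $\lesssim s$ for $|t|\le1$, then so does $e^{t[K,K']}$.

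We also use two elementary facts. Conjugation by a signed permutation preserves length. A rotation in a plane supported on $j$ coordinates is a product of $O(j)$ Givens rotations.

**Proof of Proposition 1.** (a) A placement is a sum of terms $ue_j^\top-e_ju^\top$ with disjoint supports, and each generates a plane rotation.

(b) Apply PF1 with constant $K_i$ and $\Lambda=a$.

(c) The first three operations are immediate. Write $\langle X\rangle=X-X^\top$. Suppose $X$ is supported on $S_1\times S_2$ and $Y$ on $S_2\times S_3$, with $S_2$ disjoint from $S_1$ and $S_3$. Direct multiplication gives
$$[\langle X\rangle,\langle Y\rangle]=\begin{cases}\langle XY\rangle&\text{if }S_1\cap S_3=\emptyset,\\ \langle[X,Y]\rangle&\text{if }S_1=S_3.\end{cases}\tag{4}$$
A placement of a product is a sum of $O(1)$ placements of products of blocks of size at most $n/3$. Each of these leaves room for a disjoint set $S_2$. The product rule follows from the first case of (4), PF2 and PF1.

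For symmetric $X$ and $Y$ we have $2[X,Y]=\langle[X,Y]\rangle$. Split the coordinates into four nearly equal sets, and let $X_{ab}$ and $Y_{ab}$ be the blocks, padded with zeros. The off-diagonal blocks of $[X,Y]$ are covered by the product rule. The diagonal blocks sum to $\sum_{a,b}[X_{ab},Y_{ba}]$, and the terms with $a\ne b$ are covered by the second case of (4). For $a=b$, let $E$ be a partial permutation matching set $a$ with a disjoint set. Then
$$[X_{aa},Y_{aa}]=[X_{aa}E,\,E^\top Y_{aa}]+[E^\top Y_{aa}X_{aa},\,E],$$
and the second case applies to both terms.

(d) The matrices $f(\sqrt{XX^\top})$, $\operatorname{pol}(X)$ and $\tau X^+$ are blocks of functions of scale $\tau$ of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It therefore suffices to treat $f(X)$ for symmetric $X$ of size at most $2m$. Suppose for now that
$$\cos tX\ \text{ and }\ \sin tX\ \text{ have cost}\ \lesssim s(1+|t|)^\omega.\tag{5}$$

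Call $g$ a *bump* if it is supported in $[-2,2]$ and $g^{(j)}=O_j(1)$. Fix an even bump $0\le\chi\le1$ equal to $1$ on $[-1,1]$. On the spectrum of $X$, a dyadic partition of unity writes $f$ as a sum of $O(\log n)$ functions $g(x/\tau')$, with $g$ a bump and $\tau'\ge\tau$.

Fix $p$, put $\rho=n^{1/p}$, and let $g_\rho$ be the $8\rho$-periodization of $g$. Since $g(x)=g_\rho(x)\chi(x/\rho)$, iterating gives
$$g(X/\tau')=g_\rho(X/\tau')\,\chi_\rho(X/\rho\tau')\,\chi_\rho(X/\rho^2\tau')\cdots.$$
The product ends after $O(p)$ factors, once $\rho^j\tau'\ge\|X\|$. Each factor has a Fourier series whose coefficients have absolute sum $O(1)$. Keeping the $O(\rho^2)$ frequencies of magnitude at most $\rho$ leaves an error smaller than every power of $1/n$. By (b), (c) and (5), the cost is $\lesssim s\rho^2(\rho/\tau)^\omega$. Since $p$ is arbitrary, the claim follows.

It remains to prove (5). First let $X$ have size at most $n/4$. The matrix $W=\left(\begin{smallmatrix}\cos tX&\sin tX\\-\sin tX&\cos tX\end{smallmatrix}\right)$, extended by the identity, is $e^{tK}$ for a placement $K$ of $X$, so it has length $\lesssim s(1+|t|)$. Conjugating a placement of the identity by it gives the placement $\left(\begin{smallmatrix}0&W\\-W^\top&0\end{smallmatrix}\right)$. Unwanted rows or columns of $W$ are removed by averaging with a conjugate by a sign matrix. This proves (5), and hence (d), with $\omega=1$.

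For larger sizes we first bound the cost of inversion. Let $M$ have cost $\lesssim s$, size at most $4n$, and $M\succeq\tau I$. The block inverse formula expresses $M^{-1}$ through the inverses of a diagonal block and its Schur complement. Both are half as large and obey the same spectral bounds. After five halvings the small case applies, so $\tau M^{-1}$ has cost $\lesssim s\tau^{-C}$. The identity $M^{-1}=(M^\top M)^{-1}M^\top$ extends this to all $M$ with $\sigma_{\min}(M)\ge\tau$.

Now represent complex matrices by real ones of twice the size, put $q=1+|t|$, and write
$$e^{itX}=\frac1{2\pi i}\oint e^{itz}(zI-X)^{-1}dz$$
over a rectangle at distance $1/q$ from $[-\|X\|,\|X\|]$. A composite quadrature rule of high fixed order attains error $n^{-p}$ with $O_p(qn^{1/p})$ nodes. Rule (b) gives (5) with an absolute $\omega$. ■

**Proof of Proposition 2.** (a) The matrix $M$ is a nonnegative diagonal matrix plus $\sum_{i<j}|M_{i,j}|\,z_{ij}z_{ij}^\top$, where
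$$z_{ij}=\sqrt{v_j/v_i}\,e_i+\operatorname{sgn}(M_{i,j})\sqrt{v_i/v_j}\,e_j.$$
By Batson et al. (2012), any sum of positive semidefinite rank one matrices is $\approx_\epsilon$ a reweighted subsum with $O(n/\epsilon^2)$ terms. Let $\tilde M$ be this subsum.

Grouping its terms, $\tilde M$ is a sum of $O(\epsilon^{-2})$ matrices $(Z_1+Z_2)^\top(Z_1+Z_2)$, where each $Z_a$ is $n\times n$ with at most one nonzero in each row. The matrix $Z_a^\top Z_a$ is diagonal and bounded by the diagonal of $\tilde M$, so $\|Z_a\|=O(1)$. Proposition 1(a)–(c) gives the cost.

(b) Applying the Perron–Frobenius theorem to each irreducible block gives $v>0$ with $|A|v\le v$. Hence $I-A\in\mathcal D$. Take $\tilde M\approx_{\epsilon/10}I-A$ and $B=(I-\tilde M)/\max\{1,\|I-\tilde M\|\}$. ■

**Proof of Proposition 3.** Call a matrix *$w$-regular* if, for every $\tau>0$, at most $3\tau w$ of its singular values are $\le\tau$. By interlacing, deleting columns preserves regularity.

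*Deletion.* We claim that deleting at most $21\delta w$ columns from a $w$-regular matrix $N$ achieves $\sigma_{\min}\ge\delta$. Regularity gives
$$\operatorname{tr}(N^\top N+\delta^2I)^{-1}\le\int_0^\infty\frac{3w\,d\tau}{\tau^2+\delta^2}\le\phi:=5w/\delta.$$
Starting from $b=-\delta^2$, we maintain that $G=(N^\top N-bI)^{-1}$ is positive definite with trace at most $\phi$.

Raise $b$ by $h=1/2\phi$. The new inverse satisfies $G\preceq G'\preceq2G$, so
$$\operatorname{tr}G'-\operatorname{tr}G=h\operatorname{tr}(GG')\le\operatorname{tr}(G'^2)/\operatorname{tr}G'.$$
Deleting column $i$ lowers the trace of the inverse by $(G'^2)_{i,i}/G'_{i,i}$. For some $i$ this is at least the right hand side, which restores the invariant. After $\lceil20\delta w\rceil$ steps, either $b\ge\delta^2$ or no columns remain. This proves the claim, so in both parts it suffices to find a regular matrix.

(a) Let the rows of $Z$ be the top $a$ right singular vectors of $X$, so that $ZZ^\top=I$ and $Z^\top Z\preceq X^\top X$. Choose a set $Q$ of $a$ columns maximizing $|\det Z_Q|$, and put $\Gamma=Z_Q^{-1}Z_{Q^c}$. By Cramer's rule, every minor of $\Gamma$ has magnitude at most $1$. By the Cauchy–Binet formula, for $x>0$,
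$$\det(I+x^2\Gamma\Gamma^\top)\le\sum_j\binom aj\binom{w-a}jx^{2j}\le(1+x)^w\le e^{xw}.$$
Thus at most $xw/\ln2$ singular values of $\Gamma$ are $\ge1/x$.

Since $Z_Q^{-1}Z_Q^{-\top}=I+\Gamma\Gamma^\top$, each singular value of $Z_Q$ that is $\le\tau\le1/2$ corresponds to a singular value of $\Gamma$ that is $\ge1/(2\tau)$. Taking $x=2\tau$ shows that $Z_Q$ is $w$-regular, the case $\tau>1/2$ being trivial. Hence so is $X_Q$.

(b) Complete $V$ to an orthogonal matrix $W$, and choose the signs of its columns to maximize $|\det(I+W)|$. The maximum is positive, because the determinant averages to $1$ over all signs.

Let $\Gamma=(I+W)^{-1}(I-W)$, which is skew-symmetric. Negating the columns in a set $Q$ multiplies $\det(I+W)$ by the principal minor of $\Gamma$ on $Q$. All principal minors therefore have magnitude at most $1$, and
$$\det(I+x^2\Gamma\Gamma^\top)=\det(I+x\Gamma)^2\le e^{2xn}.$$
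Since $(I+W)^{-1}=(I+\Gamma)/2$, each singular value of $I+W$ that is $\le\tau\le1$ corresponds to a singular value of $\Gamma$ that is $\ge1/\tau$. Taking $x=\tau$ shows that $I+W$ is $n$-regular. Hence so is its column submatrix $E+V$. ■

**Proof of Proposition 4.** *Thresholds.* Apply the weak type bound for the Hardy–Littlewood maximal function to the eigenvalue counting measure of $B$. It shows that every $\mu$ outside a set of measure $\epsilon/8$ has at most $48\tau m/\epsilon$ eigenvalues within distance $\tau$, for all $\tau>0$. Choose such a $\mu_i$ in the interval of length $\epsilon/4$ starting at $-1+(i-1)\epsilon/2$. No $\mu_i$ is an eigenvalue, so $\sum P_i=I$.

Fix one band and write $P=P_i$. Given $1\le r\le m$, smooth its indicator function inwards and outwards over a distance $\epsilon r/96m$. This gives functions $G^\pm$ of $B$ with
$$0\preceq G^-\preceq P\preceq G^+\preceq I,\qquad\operatorname{rank}(G^+-G^-)\le r.$$
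Each is a product of two smoothed steps, so by Proposition 1 it has cost $\lesssim s(m/\epsilon r)^\omega$.

*Sampling.* Let $X$ have $w$ columns $x_i$ and rank at most $r$, and put $\ell_i=x_i^\top(XX^\top)^+x_i$. Keep column $i$ with probability $p_i=\min\{1,C(\ell_i+r/w)\log n\}$, and scale it by $\sqrt{2/p_i}$. By the matrix Chernoff bound (Tropp, 2012), with positive probability the resulting weighted selection matrix $\Omega$ has $O(r\log n)$ columns and satisfies
$$XX^\top\preceq X\Omega\Omega^\top X^\top\preceq3XX^\top,\qquad\|\Omega\|^2\le2\max\{1,w/r\}.\tag{6}$$

*One level.* A *state of width $w\le m$* consists of an isometry $V=PV$ and a matrix $\Phi$ with at most $w$ columns, such that
$$\|\Phi\|=O(1),\qquad\Phi\Phi^\top\succeq R:=P-VV^\top.$$
Suppose both matrices have cost $\lesssim t$, and let $d/k\le w'\le w$. We construct a state of width $w'$ with cost
$$\lesssim t'\,(w/w')^{\omega+1/(2J)},\qquad\text{where }t'=t+s(m/\epsilon w')^\omega.\tag{7}$$

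Take $r=\lfloor w'/(C\log n)\rfloor$ and $\delta=r/w$. The matrix
$$X=(I-VV^\top)G^-\Phi=RG^-\Phi$$
has cost $\lesssim t'$, and differs from $R\Phi$ by a matrix of rank at most $r$. Since $R\Phi\Phi^\top R\succeq R$, at least $\operatorname{rank}R-r$ singular values of $X$ are $\ge1$. Let $N$ be given by Proposition 3(a), or be empty if $\operatorname{rank}R\le r$.

The new isometry is $[V,\operatorname{pol}(N)]$, of cost $\lesssim t'\delta^{-\omega}$. The new remainder $R'=R-NN^+$ has rank at most $22r$.

To shrink $\Phi$, let $\chi$ be the bump from the proof of Proposition 1. For $j=1,\dots,J$, put $\tau_j=\delta^{j/J}$ and
$$F_j=\chi\big(\sqrt{NN^\top}/\tau_j\big)\,(G^+-VV^\top).$$
This is a contraction of cost $\lesssim t'\tau_j^{-\omega}$. Since $G^+R'=R'$, $V^\top R'=0$ and $N^\top R'=0$, we have $F_jR'=R'$. The second factor of $F_j$ differs from $R$ by rank at most $r$, and at most $6\tau_jw$ singular values of $N$ are $\le2\tau_j$. Therefore
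$$\operatorname{rank}F_j\le r+22r+6\tau_jw\le29\tau_jw.$$

Set $\Phi_0=\Phi$ and $\Phi_j=F_j\Phi_{j-1}\Omega_j$, where $\Omega_j$ is given by (6) for $F_j\Phi_{j-1}$ with this rank bound. By induction, $\Phi_j\Phi_j^\top\succeq F_jR'F_j^\top=R'$ and $\|\Phi_j\|=O(1)$. Moreover, $\Phi_j$ has $O(\tau_jw\log n)$ columns, and so $\|\Omega_j\|^2=O(\delta^{-1/J}\log n)$.

By Proposition 1(a)–(c), the cost of $\Phi_j$ is at most $\delta^{-1/(2J)}$ times the larger of the costs of $F_j$ and $\Phi_{j-1}$. The bound $\tau_j^{-\omega}$ grows by at least $\delta^{-1/J}$ at each step, so these losses do not accumulate. Induction gives
$$\operatorname{cost}(\Phi_j)\lesssim t'\tau_j^{-\omega}\delta^{-1/(2J)}.$$
The frame $\Phi_J$ has $O(r\log n)\le w'$ columns, which proves (7).

*Iteration.* Start with $V$ empty and $\Phi=I_m$. Perform $J$ levels, each dividing the width by $\rho=(km/d)^{1/J}\le n^{1/J}$. By (7) and induction, the cost after $j$ levels is
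$$\lesssim s\,\epsilon^{-\omega}\rho^{\,\omega(j+1)+j/(2J)}.$$
For $j=J$ this is within the claimed bound.

Each band now has a state $(V_i,\Phi^{(i)})$ of width $d/k$. Put
$$R=I-\sum_iV_iV_i^\top,\qquad\Phi=k^{-1/2}[\Phi^{(1)},\dots,\Phi^{(k)}].$$
Then $\|\Phi\|=O(1)$ and $\Phi\Phi^\top\succeq R/k$. Hence $Y=\operatorname{pol}(R\Phi)$ satisfies $YY^\top=R$, and costs a further factor of at most $k^C$. ■

**Proof of Proposition 5.** We join $V$ to a matrix of coordinate vectors by a well conditioned path, and transport the subspaces along it.

*The path.* Apply Proposition 3(b) with $\delta=\kappa/42$. Negating columns does not change the ranges of the $V_i$, and $S$ omits $q\le\kappa n/2$ indices. For $X_t=(1-t)V_S+tE_S$ and $t\in[0,1]$,
$$X_t^\top X_t=(1-2t)^2I+t(1-t)(E_S+V_S)^\top(E_S+V_S)\succeq(\delta^2/4)I.$$
Let $Z$ denote the other $q$ columns, initially those of $V$. We alternate two moves, starting each pair of moves with $\sigma_{\min}[X_t,Z]\ge\delta^2/10$.

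In the first move, $t$ is fixed. Let $\Pi$ project onto the orthogonal complement of the range of $[X_t,Z]$. It has rank at least $\kappa n$, so Proposition 3(a) provides $q$ columns $Z'$ of $I_n$ with $\sigma_{\min}(\Pi Z')\ge\delta$. Move $Z$ linearly to $Z'$. If $y=X_ta+((1-u)Z+uZ')b$, then applying $\Pi$ gives $u\|b\|\le\|y\|/\delta$, and consequently
$$\|X_ta+(1-u)Zb\|\le2\|y\|/\delta.$$
Thus $\sigma_{\min}\ge\delta^3/30$ throughout the move. At $u=1$ the same inequalities give $\|a\|\le4\|y\|/\delta^2$, so $\sigma_{\min}[X_t,Z']\ge\delta^2/5$.

In the second move, $t$ increases by at most $\delta^2/20$, which leaves $\sigma_{\min}\ge\delta^2/10$.

After $O(\kappa^{-2})$ moves we reach $t=1$. The columns are then linearly independent coordinate vectors. Every matrix on the path has cost $\lesssim s$.

*Transport.* Let $M_i$ consist of the columns of the moving matrix that belong to the first $i$ groups. Put $\Pi_i=M_iM_i^+$, $\Pi_0=0$, $\Pi_{k+1}=I$ and $Q_i=\Pi_i-\Pi_{i-1}$. By Kato (1966, §II.4), the solution of
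$$\dot O=\tfrac12\sum_i[\dot Q_i,Q_i]\,O$$
that starts at $I$ conjugates each initial $Q_i$ to the current one. At the end of the path it maps the range of $V_i$ onto a coordinate subspace.

On each segment, $\dot\Pi_i$ is $(I-\Pi_i)\dot M_iM_i^+$ plus its transpose. By Proposition 1, both $Q_i$ and a rescaling of $\dot Q_i$ by $\delta^3$ have cost $\lesssim s\kappa^{-C}$. The $j$'th derivative of $Q_i$ is $O_j(\kappa^{-3j})$. PF1 and the commutator rule of Proposition 1(c) now bound the length of $O$. ■

**Proof of Theorem 1.** We may assume $s\le n^2$. It suffices to treat $d\ge(sn)^{1/3}$, since a core of size $d$ can be diagonalized with $d^2$ further rotations. We apply Proposition 4 twice, with $J$ large in terms of $\gamma$. The first application reduces the dimension enough to have $\omega=1$ in the second.

*First reduction.* Apply Proposition 4 to $B$ with $n/8k$ in place of $d$. The resulting $V_i$ and $Y$ have cost $\lesssim s\epsilon^{-C}n^{C/J}$. Let $m\le n/8k$ be the number of columns of $Y$. By (2), one of the isometries, say $V_*$, has at least $7n/8k$ columns.

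Let $V'$ consist of $m$ columns of $V_*$, and put
$$V_0=Y+V'(I-Y^\top Y).\tag{8}$$
This is an isometry, and $V_0V_0^\top=YY^\top+V'(I-Y^\top Y)V'^\top$ commutes with every $P_i$.

Let $\Pi_*$ project onto the orthogonal complement of $V_0$ and of all $V_i$ with $i\ne*$. By (2), its range lies in that of $V_*$. Define $B_1=V_0^\top BV_0$ and
$$B'=\sum_{i\ge1,\ i\ne*}\mu_iV_iV_i^\top+\mu_*\Pi_*+V_0B_1V_0^\top.\tag{9}$$
Both $B$ and $B'$ commute with each $P_i$, and on its range both have spectrum in $[\mu_{i-1},\mu_i]$. Hence $f(B-\epsilon I)\preceq f(B')\preceq f(B+\epsilon I)$ for every nondecreasing $f$.

*Second reduction.* If $m>d$, apply Proposition 4 to $B_1$, now with $\omega=1$. This gives isometries $W_j$ and a partial isometry $Y'$ with at most $d$ columns, all of cost $\lesssim s\epsilon^{-C}(n/d)n^{C/J}$. Obtain $B''$ from (9) by rounding each eigenvalue of $B_1$ up to the end of its new band. If $m\le d$, take $Y'=I_m$, no $W_j$, and $B''=B'$.

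The matrices $B'$ and $B''$ commute and differ by at most $\epsilon$. So (3) holds with $B''$ in place of $O^\top HO$.

Choose further columns $V''$ of $V_*$, disjoint from $V'$ and as many as $Y'$ has. Set $W_0=V_0Y'+V''(I-Y'^\top Y')$. The groups
$$V_i\ \ (i\ge1,\ i\ne*),\qquad V_0W_j\ \ (j\ge1),\qquad W_0$$
together form an isometry with at most $n-7n/8k+2m\le(1-1/(2k))n$ columns. Its range contains that of $V_0$, so its orthogonal complement lies in the range of $\Pi_*$.

The matrix $B''$ acts as a scalar on this complement and on every group except $W_0$. The range of $W_0$ is therefore invariant too. Let $O$ be given by Proposition 5. Then $H=OB''O^\top$ is diagonal outside the at most $d$ coordinates assigned to $W_0$. ■

**Proof of Theorem 2.** Scale $A$ so that $\||A|\|=1$. Apply Proposition 2(b), and then Theorem 1 with $f(x)=x$. Replace $O$ by a product of Givens rotations within $1/n$ of it. The total error is at most $4\epsilon$. Rescaling $\epsilon$ finishes the proof, since $\gamma$ is arbitrary. ■

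**Proof of Theorem 3.** Scale $M$ to have norm $1$, and first suppose that its spectrum lies in $[n^{-c},1]$. Fix a large $J$ and put $\alpha=\epsilon/\log^3n$. For $\tau>0$, let
$$G_\tau=(I+M/\tau)^{-1},\qquad N_\tau=I-G_\tau.$$
Looking at a maximizing coordinate shows that $I+M/\tau$ does not decrease the norm $\max_i|x_i|/v_i$. Hence $|G_\tau|v\le v$, and $N_\tau\in\mathcal D$. Proposition 2 gives $\tilde N_\tau\approx_\alpha N_\tau$ of cost $\lesssim n\epsilon^{-4}$.

*Filters.* Let $|\ln\tau|=O(\log n)$. Choose $\tau_i=\tau_0\rho^{-i}$ running from $\tau_0=\max\{\tau,1/\alpha\}$ down to $\tau_j=\tau$, with $\rho\le n^{1/J}$ and $j=O(1)$. Put $a_i=\tau_i/\tau$ and
$$D_i=G_{\tau_i}G_\tau^{-1}=I+(a_i-1)N_{\tau_i}.$$
Then $D_j=I$ and $D_0^{-1}\approx_\alpha G_\tau$. For $i<j$ we have $D_{i+1}=\varphi_i(N_{\tau_i})$, where
$$\varphi_i(x)=\frac{1+(a_i-1)x}{1+(\rho-1)x}=1+\frac{a_i-\rho}{x^{-1}+\rho-1}.$$
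The last expression shows that $\varphi_i$ preserves the relation $\approx_\alpha$. Therefore $\Gamma_i=(I+(\rho-1)\tilde N_{\tau_i})^{-1/2}$ satisfies
$$\Gamma_iD_{i+1}^{-1}\Gamma_i\approx_\alpha\big(I+(a_i-1)\tilde N_{\tau_i}\big)^{-1}\approx_\alpha D_i^{-1}.$$
It follows that $X=\Gamma_0\cdots\Gamma_{j-1}\Gamma_{j-1}\cdots\Gamma_0\approx_{O(\alpha)}G_\tau$, and so
$$\Psi_\tau:=X(X+\tilde N_\tau)^{-1}\tilde N_\tau=(X^{-1}+\tilde N_\tau^{-1})^{-1}\approx_{O(\alpha)}G_\tau N_\tau.$$
Since $X+\tilde N_\tau\approx_{O(\alpha)}I$, Proposition 1 shows that $\Psi_\tau$ has cost $\lesssim\epsilon^{-4}n^{1+C/J}$.

We can write $\Psi_\tau-G_\tau N_\tau=(G_\tau N_\tau)^{1/2}\,\Xi\,(G_\tau N_\tau)^{1/2}$ with $\|\Xi\|=O(\alpha)$. For $|u|\le1/2$,
$$\|(M/\tau)^u(G_\tau N_\tau)^{1/2}\|\le\sup_{z>0}\frac{z^{u+1/2}}{1+z}\le1.$$
Consequently,
$$\|M^{-u}(\Psi_\tau-G_\tau N_\tau)M^u\|=O(\alpha).\tag{10}$$

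*The logarithm.* We have $G_\tau N_\tau=\psi(\ln M-\ln\tau)$, where $\psi(x)=e^x/(1+e^x)^2$ is an even probability density. Thus $\int y\,\psi(x-y)\,dy=x$. A truncated Riemann sum gives $O(\epsilon^{-1}\log^2n)$ nodes $y_l=O(\log n)$, and weights $b_l$ with $\sum|b_l|=O(\log^2n)$, such that
$$\Big|\sum_lb_l\,\psi(x-y_l)-x\Big|\le\epsilon\qquad\text{on }[-c\ln n,0].$$
Let $B=\sum_lb_l\Psi_{e^{y_l}}$ and $E=B-\ln M$. By (10), $\|M^{-u}EM^u\|\le2\epsilon$ for $|u|\le1/2$. Since
$$\frac d{du}\big(M^{-u}e^{uB}\big)=(M^{-u}EM^u)\big(M^{-u}e^{uB}\big),$$
Grönwall's inequality puts the singular values of $M^{-1/2}e^{B/2}$ in $[e^{-\epsilon},e^\epsilon]$. That is, $e^B\approx_{2\epsilon}M$.

For some $\Lambda=O(\log n)$, the matrix $B/\Lambda$ is a contraction of cost $\lesssim\epsilon^{-5}n^{1+C/J}$. Apply Theorem 1 to it with accuracy $\epsilon/\Lambda$ and $f(x)=e^{\Lambda x}$. This gives $O^\top e^{\Lambda H}O\approx_{4\epsilon}M$, and $e^{\Lambda H}$ has the same core as $H$. Replace $O$ by a product of Givens rotations within $n^{-c-1}$ of it. Rescaling $\epsilon$ proves the nonsingular case.

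*The kernel.* Suppose that a unit vector $z$ spans the kernel of $M$. Put $\sigma=n^{-3c-3}$, and obtain an MMF $M'\approx_\epsilon M+\sigma I$ as above. The least eigenvalue of $M'$ is simple and is $O(\sigma)$. Its unit eigenvector $u$ satisfies $u^\top Mu=O(\sigma)$, so with a suitable sign $\|u-z\|=O(n^{-c-3/2})$.

Replace that eigenvalue by $0$. This applies a function to $H$, so it preserves the core. Then conjugate by the plane rotation taking $u$ to $z$, which takes $O(n)$ Givens rotations. The result annihilates $z$ and differs from $M'$ by $O(n^{-c-3/2})$. It is therefore $\approx_{2\epsilon}M$. ■

**Proof of Theorem 4.** Let $r=n/2$, $Q=I_r\oplus0$ and $A=gQg^{-1}$, with $g$ Haar distributed on $\mathrm{SO}(n)$. Fix a circuit $U(\cdot)$ containing at most $q$ black box gates, where $1\le q\le n^{1/3}$. Let $\Theta(g)$ be the upper left $r\times r$ block of $U(A)\,g$. We claim that
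$$\Pr\big[\sigma_{\min}(\Theta(g))\ge1/2\big]\le\exp(-\Omega(n^2/q^2)).\tag{11}$$
We prove this by finding a flow that expands the volume of this event.

*Derivatives.* Each black box gate has the form $\exp t(E^\top AF-F^\top AE)$, with $E$ and $F$ signed partial permutations. This formula does not transpose $A$, and we use it to define $\Theta$ on all of $\mathrm{GL}_n(\mathbb R)$. Let
$$h=\ln|\det\Theta|,\qquad\mathcal G=\{g\in\mathrm{SO}(n):\sigma_{\min}(\Theta(g))>1/4\}.$$

For $g\in\mathcal G$, expand $\Theta(g(I+Z))$ in $Z$, using Duhamel's formula for each gate. At $Z=0$ all gates are orthogonal. Hence the linear term is a combination of products $M_0ZM_1$ with total weight $O(q)$. The quadratic term is a combination of products $M_0ZM_1ZM_2$ with total weight $O(q^2)$. Here the $M_i$ are contractions independent of $Z$, and combinations may be integrals.

Since $\|\Theta^{-1}\|\le4$, the expansion of $h(g(I+Z))$ has:

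- a linear term $\operatorname{tr}(LZ)$ with $\|L\|=O(q)$;
- a quadratic term that is a combination, with total weight $O(q^2)$, of terms $\operatorname{tr}(MZM'Z)$ with $M$ and $M'$ contractions.

Let $D_{ab}$ be the left invariant vector field of $e_ae_b^\top$. For $a\ne b$ we have $\exp(te_ae_b^\top)=I+te_ae_b^\top$, and for $Z=e_ae_b^\top$ we have $\operatorname{tr}(MZM'Z)=M_{b,a}M'_{b,a}$. By Cauchy–Schwarz, $\sum_{a,b}|M_{b,a}M'_{b,a}|\le n$. Therefore
$$\sum_{a\ne b}|D_{ab}^2h|=O(q^2n)\qquad\text{on }\mathcal G.\tag{12}$$

For $a\le r<b$, the flow of $D_{aa}-D_{bb}$ fixes $A$ and multiplies column $a$ of $\Theta$ by $e^t$. Hence
$$[D_{ab},D_{ba}]\,h=(D_{aa}-D_{bb})\,h=1.\tag{13}$$

*Expansion.* Consider the vector field on $\mathcal G$ given by
$$\xi=\sum_{a\le r<b}\big((D_{ab}+D_{ba})h\big)\,(D_{ab}-D_{ba}).$$
The fields $D_{ab}-D_{ba}$ are tangent to $\mathrm{SO}(n)$ and preserve Haar measure. By (12) and (13),
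$$\operatorname{div}\xi=\sum_{a\le r<b}\big([D_{ab},D_{ba}]+D_{ab}^2-D_{ba}^2\big)h\ge r^2-O(q^2n)\ge n^2/8.$$

On the other hand, $g^{-1}\xi(g)$ is skew-symmetric, with zero diagonal blocks and an upper right block taken from $L+L^\top$. It thus has operator norm $O(q)$, and $\Theta$ changes at rate $O(q^2)$ along the flow of $\xi$.

Trajectories starting in the event (11) therefore stay in $\mathcal G$ for time $\Omega(q^{-2})$. Over that time the flow is injective and multiplies volume by at least $\exp(\Omega(n^2/q^2))$. Since the total volume is $1$, this proves (11).

*Counting.* Let $T=c\,T_n(d)/\sqrt{\log n}$ for a small constant $c$, and put $q=T/n\in[1,n^{1/3}]$. Suppose $A$ has a factorization as in the theorem, of price at most $T$.

With $d^2+n$ further rotations we can make $H$ diagonal and nonincreasing. By Weyl's inequality its first $r$ entries are at least $3/4$. The upper left block of $UAU^\top$, which equals $\Theta\Theta^\top$, is then $\succeq I/2$. Rounding all angles and times to multiples of $n^{-3}$ leaves $\sigma_{\min}(\Theta)\ge1/2$.

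A rounded rotation is described by $O(\log n)$ bits, and a rounded black box gate by $O(n\log n)$ bits. So there are $\exp(O((T+d^2)\log n))$ rounded circuits. However,
$$n^2/q^2=c^{-2}\max\{d^2,n^{4/3}\}\log n.$$
For small $c$, (11) and a union bound show that with probability $1-o(1)$ none of these circuits succeeds. ■

**Proof of Theorem 5.** We may assume that $\beta\ge n^{-1/100}$ and that the spectrum of $A$ has diameter at least $\epsilon$. Take $B$ from Proposition 2(b), and apply Proposition 4 with $d=\beta n/100$ and $J$ large. Call a band *full* if its isometry has at least $6d$ columns.

By Weyl's inequality, each interval in the hypothesis gives an interval of length $3\epsilon$ containing $\beta n$ eigenvalues of $B$. That interval meets at most $14$ bands, so one of them is full. Thus every point between the extreme eigenvalues of $B$ lies within $C\epsilon$ of a full band.

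Let $*$ be a full band, and form $V_0$, $B_1$ and $B'$ by (8) and (9), with $m\le d$. As before, $\|B-B'\|\le\epsilon$.

List the full bands in increasing order as $\mathcal I_1,\dots,\mathcal I_l$. Let $Z_j$ consist of $m$ columns of the isometry of $\mathcal I_j$, avoiding $V'$. These are eigenvectors of $B'$, with eigenvalue the right endpoint of $\mathcal I_j$. Let $\vartheta_j$ be a smoothed step rising from $0$ to $\pi/2$ across $\mathcal I_j$, and put $\mathsf s_j=\sin\vartheta_j(B_1)$ and $\mathsf c_j=\cos\vartheta_j(B_1)$. Starting from $X_0=V_0$, define
$$X_j=X_{j-1}\mathsf s_j+Z_j\mathsf c_j,\qquad W_j=X_{j-1}\mathsf c_j-Z_j\mathsf s_j,\qquad W_{l+1}=X_l.$$
Each step is orthogonal, so $W=[W_1,\dots,W_{l+1}]$ is an isometry. Its range equals that of $[V_0,Z_1,\dots,Z_l]$, which is invariant under $B'$.

Since $\mathsf s_{j-1}\mathsf s_j=\mathsf s_j$ and $\mathsf c_{j-1}\mathsf s_j=0$, we have $X_j=V_0\mathsf s_j+Z_j\mathsf c_j$. This expression has constant depth, so $W$ has cost $\lesssim(\beta\epsilon)^{-C}n^{1+C/J}$.

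The same expression shows that $W_j$ lies in the spectral subspace of $B'$ for the closed interval spanned by $\mathcal I_{j-1}$ and $\mathcal I_j$. For $j=1$ and $j=l+1$, the interval extends to the corresponding end of the spectrum. These intervals have length at most $C\epsilon$, and those whose indices differ by at least $3$ are disjoint.

Pick $\nu_j$ in the $j$'th interval. The blocks $(B'-\nu_jI)W_j$ have norm at most $C\epsilon$, and they fall into three families, each with mutually orthogonal ranges. Hence $B'$ is within $C\epsilon$ of a matrix that acts as a scalar on each of the following:

- each $W_j$;
- the unused columns of each $V_i$ with $i\ne*$;
- the orthogonal complement of all of these.

That complement has dimension at least $6d-2m\ge4d$. Proposition 5 with $\kappa=\beta/25$ completes the proof. ■

**Proof of Corollary 1.** Let $z$ be the constant unit vector and put $A'=(A/\Delta-zz^\top)/2$, so that $\||A'|\|\le1$.

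By Friedman (2008), with probability $1-o(1)$ the nontrivial eigenvalues of $A$ have magnitude at most $2\sqrt{\Delta-1}+o(1)$. By McKay (1981), their empirical distribution converges to a density that is positive on $(-2\sqrt{\Delta-1},2\sqrt{\Delta-1})$. For any fixed $\eta>0$, Theorem 5 therefore applies to $A'$ with constant $\beta$. It gives a diagonal $D$ and a product $U$ of $n^{1+o(1)}$ rotations with $\|UA'U^\top-D\|\le\eta$.

It remains to restore the top eigenvector. Since $A'z=0$, the vector $y=Uz$ satisfies $\|Dy\|\le\eta$, and some $|D_{j,j}|\le\eta$. Choose the sign of $z$ so that $y_j\ge0$, and let $u=(y+e_j)/\|y+e_j\|$. Then $\|Du\|\le2\eta$.

The plane rotation $W=(I-2e_je_j^\top)(I-2uu^\top)$ takes $y$ to $e_j$ and satisfies $\|WDW^\top-D\|=O(\eta)$. Thus $WU$ diagonalizes $zz^\top$ exactly, and $A$ to within $O(\Delta\eta)$. ■
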